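# MATCHING THE NORMALIZED INVERSE GAUSSIAN PRIOR ON THE NUMBER OF COMPONENTS BY A RANDOM DIRICHLET MASS: AN EXACT SOLUTION FOR LARGE SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized inverse Gaussian (N-IG) process induces a flatter prior on the number of mixture components than the Dirichlet process. The same effect is often sought by randomizing the Dirichlet total mass. We ask whether this device can reproduce the N-IG prior exactly. We prove that it can for every sample size $n\ge n_0$ and every N-IG total mass. Here $n_0$ is an absolute constant, which we do not compute, and the prior on the Dirichlet mass depends on $n$. For the same sample sizes the result extends to Pitman–Yor and normalized generalized gamma processes of index at least $1/2$, and to the uniform distribution on $\{1,\dots,n\}$. For every large $n$ it fails for some Pitman–Yor processes of small index.

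**Key words:** Bayesian nonparametrics; Dirichlet process; Moment problem; Normalized inverse Gaussian process; Prior elicitation; Stirling numbers.

## 1. INTRODUCTION.

The mixture of Dirichlet process model (Ferguson, 1973; Lo, 1984) implicitly places a prior on the number $K_n$ of components represented in a sample of size $n$. This prior is sharply peaked at a location governed by the total mass. Two remedies are in common use. The first is to make the total mass random, as in Escobar and West (1995). The second is to change the process. Lijoi, Mena and Prünster (2004) proposed the N-IG process, whose prior on $K_n$ is much flatter, and the same case has since been made for other Gibbs-type priors (Lijoi, Mena and Prünster, 2007; De Blasi et al., 2015).

In analyzing the galaxy data, Lijoi et al. (2004) noticed that the two remedies gave nearly the same posterior for $K_n$. This suggests a question which we have not found in the literature. As far as the prior on $K_n$ is concerned, is the second remedy a special case of the first? That is, does some prior on the Dirichlet total mass return all $n$ of the N-IG probabilities exactly?

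Earlier work on choosing such a prior is approximate. Dorazio (2009) selects a gamma prior by minimizing the Kullback–Leibler divergence from a target law for $K_n$, such as the uniform. Murugiah and Sweeting (2012) also calibrate gamma priors. Zito, Rigon and Dunson (2023) introduce Stirling-gamma priors, for which a negative binomial law arises in the limit. These results do not decide whether a given target can be reached exactly. That is a truncated moment problem whose order grows with $n$. For the analogous problem with binomial mixtures, Liggett, Steif and Tóth (2007) show that positive dependence alone does not guarantee a solution.

In Section 2 we formulate the problem and prove that, for every $n\ge3$, the N-IG prior is wider than the Dirichlet one in a precise sense. Section 3 answers the question in the affirmative for all sufficiently large $n$, with a threshold that does not depend on the N-IG total mass. Section 4 gives extensions and a counterexample, and Section 5 states what remains open. Proofs are deferred to the Appendix.

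## 2. THE PRIOR ON THE NUMBER OF COMPONENTS.

**2.1. The Dirichlet process with a random total mass.** Throughout, the prior guess $P_0$ is diffuse and $K_n$ is the number of distinct values among $n$ draws from the random probability measure $\tilde P$. For a Dirichlet process with total mass $\theta$, the law of $K_n$ is (Antoniak, 1974)

$$p_\theta(k|n)=S_0(n,k)\,\frac{\theta^k}{(\theta)_n},\qquad k=1,\dots,n, \tag{1}$$

where $S_0(n,k)$ is the unsigned Stirling number of the first kind and $(\theta)_n=\Gamma(\theta+n)/\Gamma(\theta)$. We call a law $(p_1,\dots,p_n)$ *attainable* if, for some probability measure $\pi$ on $(0,\infty)$,

$$p_k=\int p_\theta(k|n)\,\pi(d\theta),\qquad k=1,\dots,n. \tag{2}$$

We call $(m_1,\dots,m_n)$ a *moment sequence* if $m_k=\int y^k\mu(dy)$ for some positive measure $\mu$ on $(0,\infty)$. Termwise products of moment sequences are moment sequences. A law is attainable if and only if $p_k/S_0(n,k)$ is a moment sequence. Indeed, one sets $\pi(d\theta)=(\theta)_n\,\mu(d\theta)$, and summing (2) over $k$ shows that $\pi$ has mass one.

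**2.2. The N-IG process.** Let $p(k|n)$ be the law of $K_n$ under an N-IG process with total mass $a>0$. Writing the incomplete gamma functions in Proposition 4 of Lijoi et al. (2004) as integrals, and applying the binomial theorem, gives

$$p(k|n)=\binom{n-1}{k-1}\Gamma(2n-k)\,\frac{e^a}{4^{n-1}\Gamma(n)^2}\int_a^\infty (2x)^{k-1}e^{-x}\Big(1-\frac{a^2}{x^2}\Big)^{n-1}dx. \tag{3}$$

The greater width of this law, seen numerically in that paper, can be stated as follows.

**Proposition 1.** *For every $n\ge3$, $a>0$ and $\theta>0$, the ratio $p(k|n)/p_\theta(k|n)$ is strictly log-convex in $k$. Hence the values of $k$ with $p_\theta(k|n)\ge p(k|n)$ form an interval. If the two laws have the same mean, the N-IG law is the larger in the convex order.*

An average of strictly convex sequences is not constant, so no randomization of $a$ turns (3) into (1) when $n\ge3$. Our question concerns the opposite direction. There, log-convexity is only the first of a growing list of necessary conditions.

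## 3. EXACT MATCHING.

**3.1. The main result.** The integral in (3) is a moment sequence in $k$. It is therefore enough to study the numbers

$$r_{n,k}=\binom{n-1}{k-1}\frac{\Gamma(2n-k)}{S_0(n,k)},\qquad k=1,\dots,n, \tag{4}$$

which do not involve $a$.

**Proposition 2.** *There is an integer $n_0\ge2$ with the following property. For every $n\ge n_0$ there are $J\le n$ and positive numbers $\mu_1,y_1,\dots,\mu_J,y_J$ such that*

$$r_{n,k}=\sum_{j=1}^J\mu_j\,y_j^k,\qquad k=1,\dots,n. \tag{5}$$

The difficulty is that the Stirling numbers appear in the denominator. The proof interpolates them by an entire function of $k$, which is shown to have a single zero in a rectangle with sides of order $n$. Inverting its reciprocal gives a positive density with almost the required moments. The remaining error is small enough to be removed by the factor $\Gamma(2n-k)$, which the N-IG process supplies.

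**Proposition 3.** *Let $n\ge n_0$ and $a>0$. Then*

$$\pi_{n,a}(\theta)=\frac{e^a\,(\theta+1)_{n-1}}{2^{2n-1}\Gamma(n)^2}\sum_{j=1}^J\mu_j\,e^{-\theta/(2y_j)}\Big(1-\frac{4a^2y_j^2}{\theta^2}\Big)_+^{n-1} \tag{6}$$

*is a probability density on $(0,\infty)$, and*

$$p(k|n)=\int_0^\infty p_\theta(k|n)\,\pi_{n,a}(\theta)\,d\theta,\qquad k=1,\dots,n.$$

**3.2. Interpretation.** For both processes, $E[\tilde P(A)^n]=E[P_0(A)^{K_n}]$. Hence the mixture of Dirichlet processes in Proposition 3 has the same $n$-th moment as the N-IG process on every set $A$. The variance matching of Lijoi et al. (2004) is the case $n=2$ of this requirement.

Those authors also found that Bayes factors and posterior probabilities could rank the two mixture models differently. They traced this to unequal prior probabilities, and corrected it by matching the priors at one value of $k$. For $n\ge n_0$, the density (6) matches them at all values at once, so the two criteria always give the same ranking.

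The posteriors need not coincide. Given $K_n$, the law of the partition depends on neither total mass, but for $n\ge4$ it does depend on the process. For example, replacing two blocks of size 2 by blocks of sizes 3 and 1 multiplies the probability of a partition by 3 in the N-IG case and by 2 in the Dirichlet case. After matching, any difference between the posteriors is due to this treatment of cluster sizes alone.

The dependence of (6) on $n$ is unavoidable. Under a fixed prior on $\theta$ one has $K_n/\sqrt n\to0$, whereas the limit is positive under the N-IG process (Pitman, 2003).

## 4. OTHER PRIORS ON THE NUMBER OF COMPONENTS.

**4.1. Further attainable laws.** For a Gibbs-type prior of index $\sigma\in(0,1)$, the law of $K_n$ has the form (Gnedin and Pitman, 2006)

$$V_{n,k}\,S_\sigma(n,k),\qquad\text{where}\quad \sum_{n\ge k}S_\sigma(n,k)\frac{\zeta^n}{n!}=\frac1{k!}\Big(\frac{1-(1-\zeta)^\sigma}{\sigma}\Big)^k. \tag{7}$$

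For the Pitman–Yor process with parameters $\sigma$ and $b>-\sigma$, one has $V_{n,k}\propto\sigma^k\Gamma(k+b/\sigma)$. For the normalized generalized gamma process with parameter $\beta>0$, one has (Lijoi et al., 2007)

$$V_{n,k}\propto\sigma^k\int_\beta^\infty x^{k-1}e^{-x}\{1-(\beta/x)^{1/\sigma}\}^{n-1}dx.$$

Both are moment sequences in $k$.

**Proposition 4.** *For $n\ge n_0$, the following laws are attainable:*

*(i) the law (7), whenever $1/2\le\sigma<1$ and $V_{n,k}$ is a moment sequence in $k$;*

*(ii) every law $p_k=m_k/(k-1)!$ in which $(m_k)$ is a moment sequence.*

Part (i) covers all Pitman–Yor and normalized generalized gamma processes of index at least $1/2$. Part (ii) covers the laws under which $K_n-1$ is Poisson, geometric or negative binomial, conditioned to be less than $n$. Taking $m_k=\Gamma(k)/n$ gives the uniform law. Thus the target approximated by Dorazio (2009) can be reached exactly when $n\ge n_0$.

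**4.2. Small indices.** One might suspect a formal identity valid for all $\sigma$. There is none.

**Proposition 5.** *Fix any sufficiently large $n$. If $\sigma>0$ is small enough, and then $b$ is large enough, the law of $K_n$ under the Pitman–Yor process with parameters $(\sigma,b)$ is not attainable.*

## 5. CONCLUDING REMARKS.

At any fixed and sufficiently large sample size, the flat prior that the N-IG process places on the number of components is also available within mixtures of Dirichlet processes. What a random total mass cannot reproduce is the distribution of cluster sizes, or the growth of $K_n$ with $n$.

Our proof uses compactness and gives no value for $n_0$. In particular, it does not establish the result at the sample sizes 82, 100 and 120 used by Lijoi et al. (2004). We conjecture that (5) holds for every $n$. We also leave open whether Proposition 4(i) holds for a fixed $\sigma<1/2$, with a threshold depending on $\sigma$.

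## APPENDIX: PROOFS

### A.1 Proof of Proposition 1.

Up to a geometric factor, the ratio is the product of three sequences. The integral in (3) is log-convex by the Cauchy–Schwarz inequality, and $\Gamma(2n-k)$ is strictly log-convex. The sequence $\binom{n-1}{k-1}/S_0(n,k)$ is log-convex by Newton's inequalities, because $S_0(n,k)$ is the elementary symmetric function of degree $n-k$ in $1,\dots,n-1$.

The ratio is therefore at most one exactly on an interval $[k_1,k_2]$. The last claim follows by a standard argument (see Whitt, 1985). Given a convex $f$, let $l$ be the affine function that agrees with $f$ at $k_1$ and $k_2$, or a supporting line there if $k_1=k_2$. Every term of $\sum_k\{f(k)-l(k)\}\{p(k|n)-p_\theta(k|n)\}$ is nonnegative, and $l$ contributes nothing when the means agree. □

### A.2 Proof of Proposition 2.

We show that, for all large $n$,

$$\sum_{k=1}^n q_k\,r_{n,k}>0 \tag{8}$$

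for every nonzero polynomial $q(y)=\sum_{k=1}^nq_ky^k$ that is nonnegative on $(0,\infty)$. By the separation theorem, $(r_{n,k})_k$ then lies in the convex cone generated by the vectors $(y,\dots,y^n)$, $y>0$. Carathéodory's theorem gives (5).

Set $L=\log n$ and $T=3n/2$. The letters $c,C$ denote positive constants. All constants and error terms are independent of $q$.

**Step 1. Inequalities for nonnegative polynomials.** Put $\Lambda(w)=\sum_kq_k\Gamma(2n-k)e^{kw}$. For real $w$,

$$e^{-2nw}\Lambda(w)=\int_0^\infty q(1/u)\,u^{2n-1}\exp(-ue^w)\,du\quad\text{is positive and decreasing.} \tag{9}$$

We claim that, for real $w$ and $\varphi$,

$$|\Lambda(w+i\varphi)|\le n\,\Lambda(w)\,e^{T|\varphi|+n/50}. \tag{10}$$

Let $Q(u)=u^nq(e^w/u)$ and $\gamma=e^{-i\varphi}$. Then $\Lambda(w+i\varphi)=\gamma^{-n}\int_0^\infty Q(\gamma u)u^{n-1}e^{-u}du$. By the Markov–Lukács theorem, $Q(u)=Q_0(u)^2+uQ_1(u)^2$ for real polynomials $Q_0,Q_1$ of degree less than $n/2$. It suffices to bound the squared norm of the map $P(u)\mapsto P(\gamma u)$ on such polynomials in $L^2(u^\nu e^{-u}du)$, for $\nu\in\{n-1,n\}$.

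The Laguerre polynomials $\mathcal L_j=\mathcal L_j^{(\nu)}$ are orthogonal in this space, with $\|\mathcal L_j\|^2=\Gamma(j+\nu+1)/j!$. They satisfy the multiplication formula

$$\mathcal L_j(\gamma u)=\sum_{l=0}^j\binom{j+\nu}{l}\gamma^{j-l}(1-\gamma)^l\mathcal L_{j-l}(u).$$

With $\delta=|1-\gamma|\le|\varphi|$, this gives

$$\frac{\|\mathcal L_j(\gamma\,\cdot)\|^2}{\|\mathcal L_j\|^2}=\sum_l\binom jl\binom{j+\nu}l\delta^{2l}\le(1+2\delta)^{j}\Big(1+\frac\delta2\Big)^{j+\nu}\le(1+2\delta)^{n/2}e^{3n\delta/4}.$$

Moreover, $\frac12\log(1+2\delta)-\frac34\delta\le\frac12\log\frac43-\frac18<\frac1{50}$. Summing over $j<n/2$ bounds the squared Hilbert–Schmidt norm and proves (10).

If $\operatorname{Re}z=3n$, write $(z-k)^{-1}=\int_0^\infty e^{(k-z)t}dt$ and use (9). If $\operatorname{Im}z=T$, write $(k-z)^{-1}=i\int_0^\infty e^{-i(k-z)\varphi}d\varphi$ and use (10) together with the $2\pi i$-periodicity of $\Lambda$. The result is

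$$\Big|\sum_k\frac{q_k\Gamma(2n-k)e^{kw}}{k-z}\Big|\le\begin{cases}\Lambda(w)/n,&\operatorname{Re}z=3n,\\ Cn\,e^{n/50}\Lambda(w),&\operatorname{Im}z=T.\end{cases} \tag{11}$$

**Step 2. A conformal map.** On the strip $\mathcal S=\{|\operatorname{Im}\tau|\le\pi\}$ define the analytic functions

$$\kappa(\tau)=\frac{\tau}{e^\tau-1},\qquad s(\tau)=\frac1\tau-\frac1{e^\tau-1}. \tag{12}$$

They satisfy $1-\kappa=\tau s$ and $\kappa'=-\kappa(1-s)$. For real $\tau$, $s$ is the mean of the density proportional to $e^{-\tau u}$ on $(0,1)$, so $0<s<1$ and $s'<0$. For $0<\alpha\le\pi$,

$$\operatorname{Im}s(\rho-i\alpha)=\frac{\alpha}{\rho^2+\alpha^2}-\frac{\sin\alpha}{2(\cosh\rho-\cos\alpha)}>0,$$

because $2(\cosh\rho-1)\ge\rho^2$ and $2(1-\cos\alpha)>\alpha\sin\alpha$. Thus $s$ and $1-s$ avoid $(-\infty,0]$, and

$$g=\log\frac{1-e^{-\tau}}{\tau}+(1-\kappa)(1-\log s),\qquad A=\Big(\frac{s}{\kappa(1-s)}\Big)^{1/2} \tag{13}$$

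are analytic on $\mathcal S$. We take the branches for which $g$ is real and $A>0$ on the real axis.

Let $\lambda(\rho)=1/(1+e^\rho)$. The boundary points $\rho\mp i\pi$ are mapped by $\kappa$, injectively, to $\lambda(\rho)(-\rho\pm i\pi)$. Also $\kappa\to0$ as $\operatorname{Re}\tau\to+\infty$, and $\kappa+\tau\to0$ as $\operatorname{Re}\tau\to-\infty$. The minimum principle gives $\operatorname{Re}\kappa>-1/2$ on $\mathcal S$. By the argument principle, applied to $1/(1+\kappa)$, the function $\kappa$ maps the open strip conformally onto the domain $\Omega$ lying to the right of the boundary curve. The lower half of the strip corresponds to the upper half of $\Omega$.

We also regard $\tau,s,g,A$ as functions of $\kappa\in\Omega$, and primes on $g$ refer to this variable. Differentiating (13) gives $g'=\log s$.

Boundary points of $\Omega$ with $0<|\operatorname{Im}\kappa|\le3/2$ have $\rho\ge\log(2\pi/3-1)>\pi/50$. Hence $\Omega$ contains

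$$D=\{\kappa\ne0:\ |\operatorname{Im}\kappa|\le3/2,\ -|\operatorname{Im}\kappa|/50\le\operatorname{Re}\kappa\le4\}.$$

Put $\ell=\ell(\kappa)=\log(2+1/|\kappa|)$. As $\kappa\to0$ in $D$, one has $\log\kappa=\log\tau-\tau+o(1)$, so $\operatorname{Re}\tau\sim\ell$ and $\operatorname{Im}\tau=-\arg\kappa+o(1)$. From $s=(1-\kappa)/\tau$ it follows that

$$g\to1,\qquad g''\sim A^2\sim\frac1{\kappa\ell},\qquad \arg s=\frac{\arg\kappa+o(1)}{\ell}.$$

Away from the origin we use compactness. We conclude that $\sup_D|\operatorname{Im}\tau|<\pi$, that $\inf_D\operatorname{Re}\tau>-\infty$, and that on $D$

$$|A|^2\asymp\frac1{|\kappa|\ell},\qquad |g''|\le\frac C{|\kappa|\ell},\qquad g''\ge\frac c{\kappa\ell}\ \text{ if }\kappa>0,\qquad \arg s\ge\frac{c_\eta}{\ell}\ \text{ if }\arg\kappa\ge\eta>0. \tag{14}$$

One numerical bound is also needed. On the upper boundary of $\Omega$ we have $s=\lambda(\rho)(\kappa-1)/\kappa$, so $\arg s$ is the angle subtended at $\kappa$ by $[0,1]$. Since $\operatorname{Re}\kappa>-1/2$, it exceeds the angle subtended by $[-2,-1]$, which is $\arg\{(\kappa+1)/(\kappa+2)\}$. Both $\arg s$ and this last function are bounded and harmonic in the upper half of $\Omega$, and both vanish on $(0,\infty)$. The inequality between them therefore holds throughout that half. For $0<x\le3$ and $0\le y\le3/2$ it gives

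$$\arg s(x+iy)\ge\arctan\frac{y}{(x+1)(x+2)+y^2}\ge\frac{2y}{45}.$$

Since $\partial_y\operatorname{Re}g(x+iy)=-\arg s(x+iy)$, we obtain, in the same range,

$$\operatorname{Re}g(x\pm iy)\le g(x)-y^2/45. \tag{15}$$

At $y=3/2$ the decrease is $1/20$. The proof rests on this being larger than the $1/50$ in (11).

**Step 3. An entire interpolation and an upper bound.** We interpolate by a Hankel integral, in the spirit of Flajolet and Prodinger (1999). Let

$$I_n(z)=\frac1{2\pi i}\int v^{z-1}(1-e^{-v})^{-n}\,dv,\qquad B_n(z)=\Gamma(n-z+1)\,I_n(z). \tag{16}$$

The power is principal. The contour runs in $\mathcal S$ from $-\infty-i\pi$ to $-\infty+i\pi$, passing to the right of the origin. For a positive integer $k$, $I_n(k)$ is the residue at $0$. It vanishes for $k>n$, so $B_n$ is entire. For $1\le k\le n$, the substitution $\zeta=1-e^{-v}$ gives $I_n(k)=(k-1)!\,S_0(n,k)/(n-1)!$. With $H=1/B_n$ we thus have

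$$r_{n,k}=\Gamma(2n-k)H(k).$$

Define the analytic function $R_n$ on $\mathcal S$ by

$$B_n(z)=n^{n-z}e^{-ng}A\,R_n,\qquad z=n\kappa(\tau). \tag{17}$$

We claim that

$$|R_n(\tau)|\le C\,(1+|e^\tau|/n)^2(1+|e^{-\tau}|)^2,\qquad\tau\in\mathcal S. \tag{18}$$

Consider first the boundary. By symmetry take $\tau=\rho-i\pi$, and write $\lambda=\lambda(\rho)$, so that $\kappa=-\lambda\tau$. The integrand in (16) has modulus $|v|^{-1}e^{n\Phi(v)}$, where

$$\Phi(v)=\operatorname{Re}(\kappa\log v)-\log|1-e^{-v}|.$$

Put $f(r)=\Phi(r-i\pi)$ and $d=|r-\rho|$. Since $\operatorname{Im}\kappa>0$, we have $\Phi(r+i\pi)\le f(r)$. Furthermore,

$$f'(r)=\lambda(r)-\lambda\,\frac{\rho r+\pi^2}{r^2+\pi^2}=\lambda(r)-\lambda+\lambda\,\frac{r(r-\rho)}{r^2+\pi^2}. \tag{19}$$

We distinguish three ranges, using $(\log\lambda(r))'\le-1/2$ for $r\ge0$ in the last two.

- If $r\le0$, both $\lambda(r)-\lambda$ and $r(r-\rho)$ have the sign of $\rho-r$ or vanish. Also $|\lambda(r)-\lambda|\ge ce^{-|\rho|}\min(d,1)$.
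- If $0<r<\rho$, then $f'(r)\ge\lambda\{d/2-d/(2\pi)\}$.
- If $0<\rho<r$, then $f'(r)\le\lambda\{e^{-d/2}-(1+d/(2\pi)+d^2/\pi^2)^{-1}\}$. This is negative, and it is at most $-c\lambda d$ for $d\le1$.

Take as contour the half-lines $r\pm i\pi$, $r\le r_1$, joined by an arc chosen as follows.

If $\rho>0$, let $r_1=\rho+d_0$ with $d_0\ge1$, and use the vertical segment $v=r_1+it$, $|t|\le\pi$. On it, $\partial_t\operatorname{Re}(\kappa\log v)=-\lambda(\pi r_1+\rho t)/|v|^2\le0$. Hence

$$\Phi(v)\le f(r_1)+3e^{-r_1}\le f(\rho+1)+3e^{-\rho-d_0}\le f(\rho)-ce^{-\rho},$$

once $d_0$ is fixed at a large enough absolute constant.

If $\rho\le0$, let $r_1=0$ and use the semicircle $v=-i\pi e^{it}$, $0\le t\le\pi$. The product formula for $\sinh$ gives

$$|\sinh(v/2)|=\frac\pi2\prod_{j\ge1}\Big|1-\frac{e^{2it}}{4j^2}\Big|\ge\frac{|4-e^{2it}|}3\ge(1+\sin^2t)^{1/2}.$$

Since $\lambda\ge1/2$, it follows that

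$$\Phi(v)=f(0)-\pi\lambda t+\frac\pi2\sin t-\log|\sinh(v/2)|\le f(\rho)-ct^2.$$

In both cases, on the half-lines we have $f(r)\le f(\rho)-ce^{-|\rho|}\min(d^2,d)$ and $|\tau|/|v|\le1+d$. With $X=ne^{-|\rho|}$, integration over the whole contour yields

$$|I_n(z)|\le C|\tau|^{-1}e^{nf(\rho)}(X^{-1/2}+X^{-2}).$$

Let $m=n-z=n\tau s$. Either $\operatorname{Re}m\ge n$ or $|\operatorname{Im}m|\ge n\pi/2$, so Stirling's formula gives $|\Gamma(m+1)|\le C|m^{m+1/2}e^{-m}|$. As $\arg s\in(0,\pi)$ and $\arg\tau\in(-\pi,0)$, the principal logarithms satisfy $\log m=\log n+\log\tau+\log s$. From (13), therefore,

$$|m^me^{-m}n^{-m}e^{ng}|=e^{-nf(\rho)},\qquad |m|^{1/2}/|A|=|\tau|\,(n\lambda|1-s|)^{1/2}.$$

Since $s$ is bounded on the boundary, $|R_n|\le C(n\lambda)^{1/2}(X^{-1/2}+X^{-2})$. This implies (18) on the boundary.

Now divide $R_n$ by $(1+n^{-1/2}e^{\tau/2})^4(1+e^{-\tau/2})^4$. Because $\operatorname{Re}e^{\pm\tau/2}\ge0$ on $\mathcal S$, the quotient is analytic, and it is bounded on the boundary uniformly in $n$. For fixed $n$, (16) shows that it is at most $\exp\{C_n(1+|\tau|^2)\}$ in modulus. The Phragmén–Lindelöf theorem for a strip proves (18).

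**Step 4. Asymptotics away from the origin.** Suppose that $k=n\kappa(\tau)$ is an integer, with $\tau\ge1$ and $e^\tau/n\to0$. Put $\theta=n/(e^\tau-1)=k/\tau$, which tends to infinity. Under (1), $K_n$ is a sum of independent Bernoulli variables, with mean $k+O(1)$ and variance $\theta(\tau-1+e^{-\tau})+O(1)$. The local limit theorem holds for such sums whenever the variance diverges (see Pitman, 1997). Thus

$$S_0(n,k)\sim\frac{(\theta)_n\,\theta^{-k}}{\{2\pi\theta(\tau-1+e^{-\tau})\}^{1/2}},\qquad \frac{S_0(n,k+1)}{S_0(n,k)}\sim\frac\tau k. \tag{20}$$

Estimates of this kind go back to Moser and Wyman (1958). Stirling's formula gives

$$(\theta)_n\sim\theta^ne^{k-n+n\tau-\tau/2},\qquad \binom{n-1}{k-1}\sim\kappa^{-k}(1-\kappa)^{k-n}\Big(\frac{\kappa}{2\pi n(1-\kappa)}\Big)^{1/2}.$$

Substitute these in $B_n(k)=S_0(n,k)/\binom{n-1}{k-1}$ and use $\tau-1+e^{-\tau}=\tau(1-e^{-\tau})(1-s)$. One finds $R_n(\tau)\to1$.

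We extend this to complex points. For every $\varepsilon>0$ there is $M$ such that, for $n\ge M$,

$$|R_n-1|\le\varepsilon\quad\text{whenever } z/n\in D\text{ and }|z|\ge ML. \tag{21}$$

Suppose not. Then there are counterexamples $\tau_n$ along a sequence $n\to\infty$ with $|z|/L\to\infty$. They satisfy $|e^{\tau_n}|/n\le1/n+|\tau_n|/|z|\to0$. By (18), the functions $u\mapsto R_n(\operatorname{Re}\tau_n+u)$ form a normal family on the open strip.

The points at which $n\kappa$ is an integer become dense in every bounded interval of sufficiently large real $u$, since $n|\kappa'|\to\infty$ there. Every limit function therefore equals one on a half-line, and hence identically. As $\sup_n|\operatorname{Im}\tau_n|<\pi$, this is a contradiction.

**Step 5. Asymptotics near the origin.** Define $G_n$ by $H(L\xi)=(L/n!)\,(n/L)^{L\xi}\,G_n(\xi)$. Then

$$1/G_n(\xi)\to1/\Gamma(1+\xi)\quad\text{locally uniformly in }\mathbb C. \tag{22}$$

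For integer $L\xi$, compare Hwang (1995). To prove (22), note that $\Gamma(n-L\xi+1)\sim n!\,n^{-L\xi}$ and put $v=L+u$ in (16):

$$L^{1-L\xi}I_n(L\xi)=\frac1{2\pi i}\int(1+u/L)^{L\xi-1}(1-e^{-u}/n)^{-n}\,du.$$

Use the segment $[-i\pi,i\pi]$ and the half-lines $u=-d\pm i\pi$, $d\ge0$. On the half-lines, the modulus of the integrand is at most $\exp\{C(1+d^2)-ce^{d/2}\}$ for $d\le2L$, and at most $\exp(Cd-nd/2)$ for $d\ge2L$. By dominated convergence the right side tends to $(2\pi i)^{-1}\int\exp(\xi u+e^{-u})\,du$. After the substitution $\zeta=e^{-u}$, this is Hankel's integral for $1/\Gamma(1+\xi)$.

**Step 6. A positive density.** Take $\varepsilon<1/2$ small and then $M\ge75$ large, so that (21) holds. Put $x_0=-3L/2$ and $x_*=ML$. For $x\in[x_*,3n]$ and $\kappa=x/n$ define

$$w(x)=\log n+g'(\kappa),\qquad E(x)=n^{x-n}e^{ng(\kappa)-xw(x)}.$$

The function $w$ increases strictly from $w_*=w(x_*)$ to $w_1=w(3n)$, and $(\log E)'=-xw'$. Define $\psi$ on $[w_*,w_1]$ by

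$$\psi(w(x))=\frac1{2\pi i}\int_{x-iT}^{x+iT}H(z)e^{-zw(x)}dz=\frac{xE(x)}{2\pi A(\kappa)}\int_{-T/x}^{T/x}e^{\Xi(u)}\frac{A(\kappa)}{A(\kappa+i\kappa u)}\,\frac{du}{R_n},$$

where $\Xi(u)=n\{g(\kappa+i\kappa u)-g(\kappa)-i\kappa u\,g'(\kappa)\}$. This quantity is real by conjugate symmetry.

Let $N=n\kappa^2g''(\kappa)$. By (14), $N\asymp x/\ell(\kappa)\ge cM$. Cauchy's estimates on the disc of radius $\kappa/3$ about $\kappa$ show that, for small $u$, $\Xi(u)=-Nu^2/2+O(N|u|^3)$ and the ratio of the $A$'s is $1+O(|u|)$. For $u$ positive and bounded away from zero, (14) gives $\partial_u\operatorname{Re}\Xi=-x\arg s\le-cN$. Hence, on the whole range,

$$\operatorname{Re}\Xi(u)\le-cN\min(u^2,|u|),\qquad |A(\kappa)/A(\kappa+i\kappa u)|\le C(1+|u|)^{1/2}.$$

The integral in $u$ therefore equals $(2\pi/N)^{1/2}\{1+O(\varepsilon)+O(N^{-1/2})\}$, with absolute implied constants. Fix $\varepsilon$ and $M$ so that the factor in braces exceeds $1/2$. Then

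$$\psi(w(x))\,w'(x)\ge n^{-C}E(x),\qquad x_*\le x\le3n. \tag{23}$$

We next extend $\psi$ to the left of $w_*$. In the rectangle $x_0\le\operatorname{Re}z\le3n$, $|\operatorname{Im}z|\le T$, estimate (21) applies whenever $\operatorname{Re}z\ge ML$ or $|\operatorname{Im}z|\ge ML$. On the rest we use (22) and Hurwitz's theorem. For large $n$, it follows that $H$ has exactly one pole $z_n=L\xi_n$ in the rectangle. The pole is simple, and it is real by symmetry. Moreover $\xi_n\to-1$, and the residue $b_n$ of $G_n$ at $\xi_n$ tends to $1$.

On the line $\operatorname{Re}\xi=-3/2$ we have $|G_n(\xi)|\le Ce^{-c|\operatorname{Im}\xi|}$ for $|\operatorname{Im}\xi|\le T/L$. For $|\operatorname{Im}\xi|\le M$ this follows from (22). Beyond that point it follows from (17) and (21), because by (14) $|\arg s|\ge c/L$ and $1/|A|$ grows by at most a factor $C|\operatorname{Im}\xi|^{1/2}$.

For $w<w_*$, write $\omega=L\{w-\log(n/L)\}$ and set

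$$\begin{aligned}\psi(w)&=e^{-z_nw}\operatorname{Res}_{z_n}H+\frac1{2\pi i}\int_{x_0-iT}^{x_0+iT}H(z)e^{-zw}dz\\&=\frac{L^2}{n!}\Big\{b_ne^{-\xi_n\omega}+\frac1{2\pi i}\int_{-3/2-iT/L}^{-3/2+iT/L}G_n(\xi)e^{-\xi\omega}d\xi\Big\}.\end{aligned}$$

For $\omega\le0$, the first term in braces is at least $\frac12e^{5\omega/4}$, and the second is at most $Ce^{3\omega/2}$ in modulus. So $\psi>0$ when $\omega$ is below a fixed constant. On bounded sets of $\omega$, dominated convergence and Mellin inversion show that the braces converge uniformly to $\exp(\omega-e^\omega)$, which is positive.

At $\kappa=x_*/n$ one has $\tau=L-\log M+o(1)$, so $w_*$ corresponds to $\omega=\log M+o(1)$. Hence $\psi>0$ on all of $(-\infty,w_*)$ for large $n$. Since $g\to1$ at the origin, $E(x_*)=e^{o(n)}/n!$, and so

$$\psi(w)\ge e^{-o(n)}E(x_*),\qquad w_*-1/n\le w<w_*. \tag{24}$$

**Step 7. Conclusion.** Set $w(x)=w_*$ and $E(x)=E(x_*)$ for $x_0\le x\le x_*$. Fix $k\in\{1,\dots,n\}$ and let

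$$h_k(z,w)=\frac{H(z)e^{(k-z)w}}{k-z},\qquad U_k(x)=\frac1{2\pi i}\int_{x-iT}^{x+iT}h_k(z,w(x))\,dz.$$

As $x$ increases, $U_k$ jumps at $x=z_n$ and at $x=k$ by the corresponding residues of $h_k$. The residue at $k$ is $-H(k)$. The residue at $z_n$, added to $U_k(x_0)$, equals $\int_{-\infty}^{w_*}e^{kw}\psi(w)\,dw$. Between the jumps, except at $x_*$,

$$U_k'(x)=w'(x)e^{kw(x)}\psi(w(x))+\pi^{-1}\operatorname{Im}h_k(x+iT,w(x)).$$

Integrating from $x_0$ to $3n$ gives the exact identity

$$H(k)=\int_{-\infty}^{w_1}e^{kw}\psi(w)\,dw+\frac1\pi\operatorname{Im}\int_{x_0}^{3n}h_k(x+iT,w(x))\,dx-U_k(3n). \tag{25}$$

Multiply by $q_k\Gamma(2n-k)$ and sum over $k$. The first term becomes $\mathcal M=\int_{-\infty}^{w_1}\Lambda(w)\psi(w)\,dw>0$.

For the second term, (15), (17) and (21) give

$$|H(x+iT)|e^{-xw(x)}\le e^{-n/20+o(n)}E(x)$$

on $[x_*,3n]$. The bound extends to $[x_0,x_*]$, where the left side changes by a factor $e^{O(L^2)}$. By (11), the second term contributes at most

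$$e^{-3n/100+o(n)}\int_{x_0}^{3n}E(x)\Lambda(w(x))\,dx$$

in absolute value. This integral is at most $e^{o(n)}\mathcal M$. On $[x_*,3n]$ that follows from (23). On $[x_0,x_*]$ it follows from (24), since (9) gives $\Lambda(w)\ge e^{-2}\Lambda(w_*)$ for $w_*-1/n\le w\le w_*$.

By (11), (15), (17) and (21), the third term contributes at most $CE(3n)\Lambda(w_1)$ in absolute value. For $2n\le x\le5n/2$, (9) and $(\log E)'=-xw'$ give

$$\frac{E(x)\Lambda(w(x))}{E(3n)\Lambda(w_1)}\ge\exp\int_x^{3n}(t-2n)\,w'(t)\,dt\ge e^{cn}.$$

By (23), this contribution is therefore at most $e^{-cn+o(n)}\mathcal M$.

Altogether, $\sum_kq_kr_{n,k}=\mathcal M\{1+O(e^{-cn})\}$, uniformly in $q$. This proves (8). □

### A.3 Proof of Proposition 3.

Insert (4) and (5) in (3), and substitute $\theta=2xy_j$ in the $j$-th term. Since $y_j^k(2x)^{k-1}dx=\frac12\theta^{k-1}d\theta$, this gives the stated identity. Summing it over $k$ shows that the nonnegative function (6) integrates to one. □

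### A.4 Proof of Proposition 4.

(i) The inverse of $\zeta\mapsto\{1-(1-\zeta)^\sigma\}/\sigma$ is $t\mapsto t\,\chi(-t)$, where

$$\chi(z)=\int_0^1(1+\sigma uz)^{1/\sigma-1}du.$$

Lagrange inversion in (7) gives

$$S_\sigma(n,k)=\binom{n-1}{k-1}(n-k)!\,[t^{n-k}]\,\chi(-t)^{-n}.$$

Since $0<1/\sigma-1\le1$, $\chi$ is a complete Bernstein function. Hence $1/\chi$ is a Stieltjes function (Schilling, Song and Vondraček, 2012, Theorem 7.3). Also $\chi(0)=1$, $\chi(\infty)=\infty$, and $\chi$ is analytic at $0$. Therefore $1/\chi(z)=E[(1+zY)^{-1}]$ for a bounded, strictly positive random variable $Y$.

Let $Y_1,\dots,Y_n$ be independent copies of $Y$. Let $(D_1,\dots,D_n)$ be uniform on the simplex and independent of them, and put $Z=\sum_iD_iY_i$. A sum of independent standard exponential variables is independent of their proportions, which gives $\chi(z)^{-n}=E[(1+zZ)^{-n}]$. Consequently

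$$\frac{S_\sigma(n,k)}{S_0(n,k)}=\frac{r_{n,k}\,E[Z^{n-k}]}{\Gamma(n)}.$$

The sequence $E[Z^n(1/Z)^k]$ is a moment sequence in $k$. By Proposition 2, $V_{n,k}S_\sigma(n,k)/S_0(n,k)$ is a product of moment sequences.

(ii) The beta integral gives

$$\frac1{(k-1)!\,S_0(n,k)}=\frac{r_{n,k}}{(n-1)!\,(n-2)!}\int_0^1y^{n-k}(1-y)^{n-2}dy.$$

Hence $p_k/S_0(n,k)$ is again a product of moment sequences. □

### A.5 Proof of Proposition 5.

Let $F(\kappa)=\kappa\,\tau(\kappa)$, which is analytic on $\Omega\supset(0,\infty)$. We claim that there are finitely many $\kappa_i\in(0,1/2)$ and real $u_i$ with

$$\sum_iu_i=0,\qquad\sum_{i,j}u_iu_jF(\kappa_i+\kappa_j)>0. \tag{26}$$

Suppose not. Taking difference quotients shows that the kernel $-F''(\kappa+\kappa')$ is positive semidefinite on $(0,1/2)^2$. Then $-F''$ is, on $(0,1)$, the two-sided Laplace transform of a positive measure (Widder, 1941, Chapter VI). A finite abscissa of convergence of such a transform is a singular point (Widder, 1941, Chapter II). The representation therefore holds on $(0,\infty)$, and $-F''$ is convex there.

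On the other hand, $\tau=-\kappa+\kappa e^\tau$. This gives $F(\kappa)=-\kappa^2+\kappa^2e^{-\kappa}+O(|\kappa^3e^{-2\kappa}|)$ as $\operatorname{Re}\kappa\to\infty$ with $|\operatorname{Im}\kappa|\le1$. By Cauchy's estimates, on the real axis

$$-F''(\kappa)=2-\kappa^2e^{-\kappa}\{1+o(1)\}.$$

A convex function cannot approach a finite limit at $+\infty$ from below. This proves (26).

Put $k_i=\lfloor n\kappa_i\rfloor$ and $q(y)=(\sum_iu_iy^{k_i})^2=\sum_kq_ky^k$. Expanding (7) in $\sigma$, for fixed $n$, gives

$$\frac{S_\sigma(n,k)}{S_0(n,k)}=1-\sigma\,e_{n,k}+O(\sigma^2),\qquad e_{n,k}=\binom{k+1}2\frac{S_0(n,k+1)}{S_0(n,k)}.$$

By (20), $e_{n,k}/n\to F(\kappa)/2$ when $k/n\to\kappa\in(0,1)$. Thus (26) gives $\sum_kq_ke_{n,k}>0$ for every large $n$. As $\sum_kq_k=0$, it follows that $\sum_kq_kS_\sigma(n,k)/S_0(n,k)<0$ for all small $\sigma$.

If the Pitman–Yor law were attainable, then

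$$\frac{S_\sigma(n,k)}{S_0(n,k)}\prod_{i=1}^{k-1}\Big(1+\frac{i\sigma}b\Big)$$

would be a moment sequence, and its sum against $(q_k)$ would be nonnegative. This fails for large $b$, because the products tend to one. □
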